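# Cutting Planes in the Space of Direction Fields for Nonconvex Nonsmooth Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cutting plane methods minimize a convex function with a number of oracle calls that is polynomial in the dimension $n$ and in the number of correct digits. Without convexity, a cut may remove the solution. We give a deterministic method that moves in the interior of the epigraph and applies its cuts to direction fields rather than to points, so that no cut is ever withdrawn. Suppose that the objective is built from $m$ unknown $L$-Lipschitz convex functions by an unknown nesting of maxima and minima, and that the initial level set lies in a ball of radius $R$. Then the method finds and certifies a Goldstein $(\delta,\varepsilon)$-stationary point with $O\big(2^m m^2n^2\log^2(2mLR/(\delta\varepsilon))\big)$ evaluations of the objective and one arbitrary subgradient. Under boundedness and conditioning assumptions that enter only logarithmically, it also globally minimizes an unknown convex function composed with an unknown smooth submersion from a known $p$-parameter family, using $O(n(n+p)\log^2(1/\varepsilon))$ evaluations. In the first result, stationarity cannot be replaced by minimality: for a minimum of two convex functions, deterministic minimization to $n$ binary digits needs exponentially many calls. All upper bounds count oracle calls only; the arithmetic work is exponential.

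**Keywords:** Nondifferentiable programming, cutting planes, feasible direction fields, oracle complexity, nonconvex problems.

## 1 Introduction

We study the number of oracle calls needed to solve

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{P}$$

where $f$ is locally Lipschitz continuous. A call at $x$ returns $f(x)$ and one Clarke subgradient $s\in\partial f(x)$. The method has no control over which subgradient it receives.

Karmitsa, Tanaka Filho and Herskovits [9] treat (P) in the epigraph form

$$\text{minimize } z\quad\text{subject to } f(x)\le z. \tag{EP}$$

Their iterates are strictly feasible, and a cutting plane is collected when a trial point leaves the epigraph. They identify the main obstacle: for nonconvex $f$, such a plane may cut off the minimizer. Their analysis therefore discards all planes after each serious step, and their implementation discards them periodically. No complexity bound is given. In the convex case, the bound $O(n\log(1/\varepsilon))$ of the best cutting plane methods rests on cuts remaining valid forever [15]. We ask whether cuts can be made permanent, with comparable efficiency, when $f$ is not convex.

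Some structure is necessary. Randomized methods find $(\delta,\varepsilon)$-stationary points of Lipschitz functions with a number of calls polynomial in $1/\delta$ and $1/\varepsilon$ [4, 21]. Deterministic methods, however, need exponentially many calls in $n$, as shown by Kornowski [12] and by Ding and Yuan [5]. The deterministic bounds available for weakly convex, difference-of-convex and weakly convex piecewise smooth functions are polynomial in the inverse accuracy, not in its logarithm [4, 11, 22]. The same is true of the bounds for functions that become convex after an unknown change of variables [6]. Lee and Valiant [13] obtain polylogarithmic dependence, with a randomized method, for functions that are star-convex about a global minimizer.

Our starting point is the notion of a feasible directions field recalled in [9, Definition 2.5]. A subgradient $s$ at $x$ cannot exclude a half-space of points unless $f$ has some convexity. It can always exclude the fields $d$ with $s^Td(x)\ge0$, because these fail the descent test at $x$. We keep a finite family of fields, follow their pointwise centerpoint until the path leaves the epigraph, and delete the fields that fail there. Each cut deletes at least the fraction $1/(n+1)$. What matters is then the number of bits needed to describe *one* descent field of $f$. The function itself need not have any finite description.

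We prove the following results, each on a bounded level set or domain.

* Let $f$ be any continuous selection of $m$ unknown Lipschitz convex functions. For fixed $m$, a certified $(\delta,\varepsilon)$-stationary point is found deterministically with $O(n^2\log^2(1/(\delta\varepsilon)))$ calls (Theorem 4.6). The oracle never reveals which function is active. The key step is to show that such an $f$ has a briefly describable descent field, although its active regions can be arbitrarily complicated.
* Let $f=g\circ\Psi$, where $g$ is an unknown convex function and $\Psi$ is an unknown smooth submersion from a known $p$-parameter family. A global $\varepsilon$-minimizer is found with $O(n(n+p)\log^2(1/\varepsilon))$ calls, and conditioning enters only through the logarithm (Theorem 4.7). A variant applies to every locally Lipschitz function that has a suitable inward descent field in a known family (Theorem 4.8).
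* No deterministic method minimizes the minimum of two convex functions with a number of calls polynomial in $n$ and $\log(1/\varepsilon)$, even if all local minimizers are global (Theorem 5.1).

We know of no earlier deterministic bound polynomial in $n$ and the number of digits for the first two classes, even for stationary points of a minimum of two convex functions. Our bounds concern information only, and the method is not practical as it stands.

Several ingredients are classical. Centerpoints are due to Rado [17] and have been used in mixed-integer and geodesically convex optimization [2, 18]. Deleting a fixed fraction of the hypotheses after each mistake is the halving principle [14]. Komargodski, Naor and Yogev [10] showed that total search problems need few queries when the black box itself has a short description. Cutting in a space of maps, and obtaining a certificate when that space is exhausted, follows the "ellipsoid against hope" [16] and its use with affine maps for variational inequalities [20]. The fixed point in Theorem 4.8 is a form of Greenberg's majority equilibrium [8].

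Section 2 collects the background. The method is stated in Section 3 and analyzed in Section 4. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Background

We first fix the notions of stationarity and selection, and then recall centerpoints.

### 2.1 Preliminaries

We write $B(x;r)$ for the open Euclidean ball and $\bar B$ for the closed unit ball of $\mathbb R^n$. For $0<t\le1$, every subset of the closed unit ball of $\mathbb R^p$ contains a *$t$-net* of at most $(3/t)^p$ points, that is, a set within distance $t$ of each of its points.

**Definition 2.1** (Goldstein [7]). A point $x$ is *$(\delta,\varepsilon)$-stationary* if some convex combination of subgradients of $f$ at points of $B(x;\delta)$ has norm at most $\varepsilon$. These points, subgradients and weights form a *certificate*.

If $x_k$ is $(\delta_k,\varepsilon_k)$-stationary and $\delta_k,\varepsilon_k\to0$, then every accumulation point $x^*$ satisfies $0\in\partial f(x^*)$.

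**Definition 2.2.** A locally Lipschitz function $f$ is a *selection* of the convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ on an open set $U$ if the *active set* $A(x)=\{j\mid f_j(x)=f(x)\}$ is nonempty for every $x\in U$.

Every expression formed from $f_1,\dots,f_m$ by maxima and minima is a selection. Examples are their minimum and their median. The $f_j$ need not be smooth.

**Lemma 2.3.** *For a selection and $y\in U$, we have $\partial f(y)\subset\operatorname{conv}\bigcup_{j\in A(y)}\partial f_j(y)$.*

*Proof.* Two locally Lipschitz functions have equal gradients at almost every point where their values agree. Hence, outside a null set, $\nabla f(x)=\nabla f_j(x)$ for some $j\in A(x)$. By [3, Theorem 2.5.1], $\partial f(y)$ is the convex hull of the limits of gradients along sequences that tend to $y$ and avoid this null set. Along a subsequence the index $j$ is constant. Then $j\in A(y)$ by continuity, and the limit belongs to $\partial f_j(y)$. □

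### 2.2 Centerpoints

Let $v_1,\dots,v_M\in\mathbb R^n$, with repetitions allowed. Their *centerpoints* are the points of

$$\bigcap\Big\{\operatorname{conv}\{v_i\mid i\in H\}\ \Big|\ H\subset\{1,\dots,M\},\ |H|>\tfrac{n}{n+1}M\Big\}. \tag{1}$$

**Lemma 2.4.** *A centerpoint $c$ exists. For every $s\in\mathbb R^n$, at most $nM/(n+1)$ indices satisfy $s^Tv_i<s^Tc$.*

*Proof.* Any $n+1$ of the sets $H$ share an index, because each omits fewer than $M/(n+1)$ indices. Helly's theorem gives the first claim. If the second claim failed, $c$ would be a convex combination of vectors $v_i$ with $s^Tv_i<s^Tc$, which is impossible. □

## 3 Method

Suppose that we know a strictly feasible point $(x^0,z^0)$ of (EP), a ball around $x^0$ containing the level set $\{f\le z^0\}$, and a Lipschitz constant on the ball of twice that radius. After translation and scaling, we have the following situation.

**Assumption 3.1.** We have $(x^0,z^0)=(0,0)$ and $f(0)<0$. The set $\{f\le0\}$ lies in $B(0;1)$, and $f$ is $1$-Lipschitz on $B(0;2)$.

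Since $f>0$ on the unit sphere, it follows that $f>-1$ everywhere. We call $(x,z)$ *interior* if $f(x)<z$. Every interior point with $z\le0$ lies in

$$Z=\bar B\times[-1,0].$$

A *field* is any map $d:Z\to\bar B$. Continuity is not required. Families of fields are indexed families, so repetitions are counted.

The method lowers $z$ at the rate $\sigma$, while $x$ follows the centerpoint of the remaining fields. This path may be very long, but it is computed without calling the oracle. Bisection locates a segment on which the path leaves the epigraph, and the cut is taken there.

**Algorithm 3.1.**

*Data:* Choose a finite nonempty family $\mathcal D$ of fields, a slope $\sigma\in(0,1]$ and a step length $t\in(0,1]$.

*Step 0: (Initialization.)* Set $\mathcal D_1=\mathcal D$ and $k=1$.

*Step 1: (Direction finding.)* For $P\in Z$, let $c_k(P)$ be the lexicographically smallest centerpoint of the vectors $d(P)$, $d\in\mathcal D_k$.

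*Step 2: (Trial path.)* Starting from $P_0=(x^{k-1},z^{k-1})$, compute

$$P_{i+1}=P_i+t\,(c_k(P_i),-\sigma)$$

until the first index $N$ with $P_N\notin Z$.

*Step 3: (Serious step.)* By bisection on $\{0,\dots,N\}$, find $i$ such that $P_i$ is interior and $P_{i+1}$ is not. Set $(x^k,z^k)=P_i$ and $c^k=c_k(P_i)$.

*Step 4: (Line search.)* Find a point $y^k$ of the segment $[x^k,x^k+tc^k]$ at which the oracle returns a subgradient $s^k$ with

$$(s^k)^Tc^k\ge-2\sigma. \tag{2}$$

*Step 5: (Cut.)* Set

$$\mathcal D_{k+1}=\{d\in\mathcal D_k\mid (s^k)^Td(x^k,z^k)<-2\sigma\}.$$

If $\mathcal D_{k+1}$ is empty, stop and return all the collected data. Otherwise increase $k$ by one and go to Step 1.

**Remark 3.1.** A field retained in Step 5 satisfies $(s^k,-1)^T(d(x^k,z^k),-2\sigma)<0$. Thus $(d,-2\sigma)$ points strictly into the feasible side of the linearized constraint of (EP). This test involves the field only at $(x^k,z^k)$. That is why it remains meaningful after the iterates have moved elsewhere.

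**Remark 3.2.** Step 4 needs some structure of $f$. We implement it, with an explicit cost, in Lemma 4.3 and in the proof of Theorem 4.7.

## 4 Convergence Analysis

We first bound the number of cuts for an arbitrary family of fields. We then construct families for selections and for functions that are convex in unknown coordinates. Finally, we give a variant without a line search.

### 4.1 The Number of Cuts

**Lemma 4.1.** *Under Assumption 3.1, Steps 1–3 are well defined and use at most $\lceil\log_2(1+1/(\sigma t))\rceil$ calls. Moreover, $\|x^k\|<1$, $\|c^k\|\le1$, and*

$$f(x^k)<z^k\le z^{k-1},\qquad f(x^k+tc^k)\ge z^k-\sigma t. \tag{3}$$

*For every $y$ with $\|y-x^k\|\le t$,*

$$z^k-3t\le f(y)<z^k+t. \tag{4}$$

*Proof.* By induction, $P_0$ is interior and its last coordinate is nonpositive. Each step lowers that coordinate by $\sigma t$, so $N\le1+1/(\sigma t)$. The point $P_N$ is not interior, since otherwise it would lie in $Z$. Bisection therefore applies and gives (3). In particular $f(x^k)<0$, so $\|x^k\|<1$. The vector $c^k$ is a convex combination of points of $\bar B$. Finally, $f(x^k)\ge f(x^k+tc^k)-t\ge z^k-2t$, and (4) follows from the Lipschitz condition. □

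**Proposition 4.2.** *Let Assumption 3.1 hold, and suppose that Step 4 always succeeds. Then Algorithm 3.1 stops after at most $(n+1)\ln|\mathcal D|+1$ iterations. For every $d\in\mathcal D$, there is an iteration $k$ with*

$$(s^k)^Td(x^k,z^k)\ge-2\sigma. \tag{5}$$

*Proof.* By (2), every retained field satisfies $(s^k)^Td(x^k,z^k)<(s^k)^Tc^k$. Lemma 2.4 gives $|\mathcal D_{k+1}|\le\frac n{n+1}|\mathcal D_k|$. Hence $|\mathcal D_{k+1}|\le e^{-k/(n+1)}|\mathcal D|$, which is less than one when $k>(n+1)\ln|\mathcal D|$. At termination every field has been deleted, and this is (5). □

Consequently, if some field of the family passes the test whenever the iterate is not a solution, then one of the iterates is a solution.

### 4.2 Selections of Convex Functions

We begin with the line search. It uses the fact that two of any $m+1$ points share a convex piece. Pigeonhole arguments over unknown pieces are also used in [22].

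**Lemma 4.3.** *Let Assumption 3.1 hold, and let $f$ be a selection of $m$ convex functions on $B(0;2)$. Then Step 4 can be carried out deterministically with $O(m\log(2m/\sigma))$ calls.*

*Proof.* Write $x=x^k$, $c=c^k$ and

$$\varphi(\tau)=f(x+\tau c)+2\sigma\tau,\qquad 0\le\tau\le t.$$

The function $\varphi$ is $3$-Lipschitz, and (3) gives $\varphi(t)>\varphi(0)+\sigma t$. Put $\alpha_i=\varphi(0)+i\sigma t/m$.

We construct $0=\tau_0<\tau_1<\dots<\tau_m\le t$ with $\alpha_i\le\varphi(\tau_i)<\alpha_{i+1}$. Given $\tau_{i-1}$, we have $\varphi(\tau_{i-1})<\alpha_i\le\varphi(t)$. Bisect $[\tau_{i-1},t]$, keeping $\varphi<\alpha_i$ at the left end and $\varphi\ge\alpha_i$ at the right end, until the length is at most $\sigma t/(3m)$. The right end is a suitable $\tau_i$. Each $\tau_i$ costs at most $\lceil\log_2(3m/\sigma)\rceil$ calls.

Let $s_i$ be the subgradient returned at $y_i=x+\tau_ic$. Suppose that $s_i^Tc<-2\sigma$ for all $i=0,\dots,m$. By Lemma 2.3, for each $i$ there are $j(i)\in A(y_i)$ and $\xi_i\in\partial f_{j(i)}(y_i)$ with $\xi_i^Tc<-2\sigma$. Choose $i<l$ with $j(i)=j(l)$. Convexity of this piece gives

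$$f(y_i)\ge f(y_l)+\xi_l^T(y_i-y_l)>f(y_l)+2\sigma(\tau_l-\tau_i).$$

Thus $\varphi(\tau_i)>\varphi(\tau_l)$, a contradiction. Hence one of the $s_i$ satisfies (2). □

For Lemmas 4.4 and 4.5, let $f$ satisfy Assumption 3.1 and be a selection, on $B(0;2)$, of convex functions $f_1,\dots,f_m$ that are $\frac12$-Lipschitz there. By Lemma 2.3, $f$ is also $\frac12$-Lipschitz there, so $|f|\le2$ on this ball. A piece that is nowhere active in the ball may be replaced by a copy of another piece. We may therefore assume that $|f_j|\le4$ on $B(0;2)$ for all $j$.

Given $\delta,\varepsilon\in(0,1]$, put

$$\rho=\frac\varepsilon4,\qquad \sigma=t=\frac{\varepsilon\delta^2}{4000},\qquad F=f+\frac\rho2\|\cdot\|^2,\qquad F_j=f_j+\frac\rho2\|\cdot\|^2. \tag{6}$$

Then $F$ satisfies Assumption 3.1. It is a selection of the $F_j$ with the same active sets as $f$, and each $F_j$ is $1$-Lipschitz on $B(0;2)$. A call for $f$ provides a call for $F$. We shall apply Algorithm 3.1 to $F$.

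For each nonempty $J\subset\{1,\dots,m\}$, let $u_J$ minimize $\max_{j\in J}F_j$ over $\bar B$, and let $w_J$ be the minimum value. If $J$ contains the active set at $y$ and $w_J<F(y)$, then $u_J-y$ is a descent direction at $y$. The difficulty is that the active set has no short description as a function of $y$.

The next lemma lets us overestimate the active set by finitely many affine functions, while keeping $w_J$ under control. It is related to the sweeping of nerves of convex sets in [19].

**Lemma 4.4.** *For each nonempty $J$ and each $j\in J$, there is an affine function $\ell_{J,j}(x)=a_{J,j}^Tx+b_{J,j}\le f_j(x)$, with $\|a_{J,j}\|\le1/2$ and $|b_{J,j}|\le9/2$, such that*

$$\max_{j\in J}\ell_{J,j}(x)+\frac\rho2\|x\|^2\ \ge\ w_J+\frac\rho2\|x-u_J\|^2\qquad\text{for all }x\in\bar B. \tag{7}$$

*Proof.* The optimality condition at $u_J$ provides subgradients $a_{J,j}\in\partial f_j(u_J)$, $j\in J$, and convex weights $\lambda_j$, supported on the indices with $F_j(u_J)=w_J$, such that

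$$\Big(\sum_{j\in J}\lambda_ja_{J,j}+\rho u_J\Big)^T(x-u_J)\ge0\qquad\text{for all }x\in\bar B.$$

Put $\ell_{J,j}(x)=f_j(u_J)+a_{J,j}^T(x-u_J)$. These functions are minorants with the stated coefficient bounds. Furthermore,

$$\sum_{j\in J}\lambda_j\ell_{J,j}(x)+\frac\rho2\|x\|^2=w_J+\Big(\sum_{j\in J}\lambda_ja_{J,j}+\rho u_J\Big)^T(x-u_J)+\frac\rho2\|x-u_J\|^2,$$

which proves (7). □

We now define the family $\mathcal D$, which does not depend on $f$. Fix a $t$-net $\mathcal N$ of $\bar B$. A *parameter list* specifies the following for every nonempty $J$:

* two points $\tilde u_J,\tilde v_J\in\mathcal N$;
* for every $j\in J$, an affine function $\tilde\ell_{J,j}$ with gradient in $\mathcal N$ and constant term in $t\mathbb Z\cap[-5,5]$.

A list determines the index set

$$I=I(x,z)=\Big\{j\ \Big|\ \tilde\ell_{J,j}(x)+\frac\rho2\|x\|^2\le z+4t\ \text{ for all }J\ni j\Big\} \tag{8}$$

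and the field

$$d(x,z)=\begin{cases}0&\text{if }I=\emptyset,\\ \tilde v_I&\text{if }I\ne\emptyset\text{ and }\|x-\tilde u_I\|\le\delta/4,\\ (\tilde u_I-x)/2&\text{otherwise.}\end{cases} \tag{9}$$

Let $\mathcal D$ contain one field for each list. Then

$$\ln|\mathcal D|\le2^m\big((m+2)n\ln(3/t)+m\ln(11/t)\big). \tag{10}$$

Call a list *faithful* if $\|\tilde u_J-u_J\|\le t$ and $|\tilde\ell_{J,j}-\ell_{J,j}|\le2t$ on $\bar B$ for all $J$ and all $j\in J$. Faithful lists exist by Lemma 4.4, and faithfulness places no restriction on the vectors $\tilde v_J$.

**Lemma 4.5.** *Consider a faithful list and any iteration $k$ of Algorithm 3.1 applied to $F$. Then $I=I(x^k,z^k)$ is nonempty. If $\|x^k-\tilde u_I\|>\delta/4$, then*

$$(s^k)^T(\tilde u_I-x^k)\le-9t.$$

*Proof.* We omit the index $k$. Let $j\in A(y)$ and $J\ni j$. Since $\|x-y\|\le t$, inequality (4) gives

$$\tilde\ell_{J,j}(x)+\frac\rho2\|x\|^2\le F_j(x)+2t\le F_j(y)+3t=F(y)+3t<z+4t.$$

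Thus $A(y)\subset I$, and $I$ is nonempty.

For $j\in A(y)$ and $\xi\in\partial F_j(y)$, we have $\xi^T(u_I-y)\le F_j(u_I)-F_j(y)\le w_I-F(y)$. By Lemma 2.3 and (4),

$$s^T(u_I-y)\le w_I-F(y)\le w_I-z+3t. \tag{11}$$

Next, apply the inequalities in (8) with $J=I$ and combine them with (7). This yields

$$w_I+\frac\rho2\|x-u_I\|^2\le z+6t. \tag{12}$$

If $\|x-\tilde u_I\|>\delta/4$, then $\|x-u_I\|\ge\delta/4-t\ge\delta/5$. By (6), it follows that $\frac\rho2\|x-u_I\|^2\ge20t$. Now (11) and (12) give $s^T(u_I-y)\le-11t$. Since $\|s\|\le1$, replacing $u_I$ by $\tilde u_I$ and $y$ by $x$ increases the left side by at most $2t$. □

We can now prove the main result. It is stated in the original scale.

**Theorem 4.6.** *Let $f$ be a selection of $m$ convex functions on $B(x^0;2R)$, each $L$-Lipschitz on that ball. Suppose that $z^0>f(x^0)$ and $\{f\le z^0\}\subset B(x^0;R)$. Let $0<\delta\le R$ and $0<\varepsilon\le L$. There is a deterministic method that is given only $m,x^0,z^0,R,L,\delta,\varepsilon$ and the oracle, makes*

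$$O\Big(2^m m^2n^2\log^2\frac{2mLR}{\delta\varepsilon}\Big)$$

*calls, and returns a $(\delta,\varepsilon)$-stationary point $x$ with $f(x)<z^0$. It also returns a certificate formed from subgradients supplied by the oracle.*

*Proof.* Replace $f$ by $(f(x^0+R\,\cdot)-z^0)/(2LR)$, replace $\delta$ by $\delta/R$, and replace $\varepsilon$ by $\varepsilon/(2L)$. We are then in the setting of (6). Run Algorithm 3.1 on $F$ with the family (9) and the line search of Lemma 4.3.

By Proposition 4.2 and (10), there are $O(2^mmn^2\log(1/t))$ iterations. By Lemmas 4.1 and 4.3, each uses $O(m\log(m/t))$ calls. This gives the stated bound.

After termination, form the sets

$$G_k=\operatorname{conv}\{s^l\mid\|y^l-x^k\|<\delta\},$$

where $k$ and $l$ range over all iterations. We claim that some $G_k$ contains a vector of norm at most $\varepsilon/2$.

Suppose not. Fix the $\tilde u_J$ and $\tilde\ell_{J,j}$ of a faithful list, and let

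$$E_J=\{k\mid\|x^k-\tilde u_J\|\le\delta/4\}.$$

If $k,l\in E_J$, then $\|y^l-x^k\|\le\delta/2+t<\delta$. Hence, when $E_J$ is nonempty, all $s^l$ with $l\in E_J$ lie in one set $G_k$. Let $g$ be the element of least norm in that set. Then $(s^l)^T(-g/\|g\|)\le-\|g\|<-\varepsilon/2$ for all $l\in E_J$. Choose $\tilde v_J\in\mathcal N$ within distance $t$ of $-g/\|g\|$. We obtain

$$(s^l)^T\tilde v_J<-\varepsilon/2+t<-2\sigma\qquad\text{for all }l\in E_J. \tag{13}$$

When $E_J$ is empty, choose $\tilde v_J$ arbitrarily.

The completed list defines a field $d\in\mathcal D$. At any iteration $k$, the set $I=I(x^k,z^k)$ is nonempty by Lemma 4.5. If $k\in E_I$, then (13) gives $(s^k)^Td(x^k,z^k)<-2\sigma$. Otherwise, Lemma 4.5 gives $(s^k)^Td(x^k,z^k)\le-9t/2<-2\sigma$. Thus $d$ is never deleted, contrary to Proposition 4.2. This proves the claim.

The method finds such an index $k$ and the corresponding weights from the stored data. The subgradient of $f$ returned at $y^l$ is $s^l-\rho y^l$, and $\|\rho y^l\|\le\varepsilon/2$. The same weights therefore certify that $x^k$ is $(\delta,\varepsilon)$-stationary for $f$. Finally, $f(x^k)\le F(x^k)<z^k\le0$. □

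**Remark 4.1.** The number $m$ need not be known. One can try $m=1,2,\dots$, abandoning a run if its line search fails or its data contain no certificate. Certificates can be checked, and the costs of the runs have a sum of the same order as the bound in Theorem 4.6.

### 4.3 Convexity in Unknown Coordinates

Let $\Theta$ be a subset of the closed unit ball of $\mathbb R^p$. Let $\Psi_\theta:B(0;2)\to\mathbb R^q$, $\theta\in\Theta$, be a known family of continuously differentiable maps with Jacobians $D\Psi_\theta$. Matrix norms are operator norms.

**Assumption 4.1.** For a known $\Lambda\ge1$, the following conditions hold.

1. Both $\Psi_\theta(x)$ and $D\Psi_\theta(x)$ are $\Lambda$-Lipschitz in $x$ and $\Lambda$-Lipschitz in $\theta$.
2. On $B(0;2)$ we have $f=g\circ\Psi_{\theta^*}$, with an unknown $\theta^*\in\Theta$ and an unknown convex $g:\mathbb R^q\to\mathbb R$. The subgradients of $g$ on $\Psi_{\theta^*}(B(0;2))$ have norm at most $\Lambda$.
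3. At every $x$ with $f(x)\le0$, the matrix $D\Psi_{\theta^*}(x)$ has rank $q$ and smallest singular value at least $1/\Lambda$.

For example, the family may consist of all polynomial maps of a fixed degree with bounded coefficients. Then $p$ is polynomial in $n$. The true map need not be injective, and the other members of the family may be singular.

**Theorem 4.7.** *Let Assumptions 3.1 and 4.1 hold, and let $0<\varepsilon\le1$. A deterministic method finds $x$ with $f(x)\le\min f+\varepsilon$ using*

$$O\big(n(n+p)\log^2(2\Lambda/\varepsilon)\big)$$

*calls.*

*Proof.* Put $\sigma=\varepsilon/(24\Lambda^2)$ and $t=\sigma/\Lambda^2$. For $\theta$ in a $t$-net of $\Theta$ and $u$ in a $t$-net of $\bar B$, let $d_{\theta,u}(x,z)$ be the least-norm solution $d$ of

$$D\Psi_\theta(x)\,d=\frac{\Psi_\theta(u)-\Psi_\theta(x)}{4\Lambda^2}, \tag{14}$$

provided that it exists and lies in $\bar B$. Otherwise let $d_{\theta,u}(x,z)=0$. This family satisfies $\ln|\mathcal D|\le(n+p)\ln(3/t)$.

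Write $\Psi=\Psi_{\theta^*}$. By the chain rule [3, Theorem 2.3.10], every $s\in\partial f(y)$ has the form $s=D\Psi(y)^T\xi$ with $\xi\in\partial g(\Psi(y))$.

In Step 4 we take $y^k=x^k+tc^k$. Omitting the index $k$, we have

$$f(x)\ge f(y)+\xi^T(\Psi(x)-\Psi(y))\ge f(y)-t\,s^Tc-\tfrac12\Lambda^2t^2.$$

By (3), $f(y)-f(x)>-\sigma t$. Hence $s^Tc>-3\sigma/2$, and Step 4 takes one call. Lemma 4.1 and Proposition 4.2 now give the stated number of calls.

Let $x^*\in B(0;1)$ minimize $f$. Choose net points $\theta$ and $u$ within distance $t$ of $\theta^*$ and $x^*$. At any iterate $x$, the matrix $D\Psi_\theta(x)$ has rank $q$ and smallest singular value at least $1/\Lambda-\Lambda t\ge1/(2\Lambda)$. The right side of (14) has norm at most $1/(2\Lambda)$. Thus $d=d_{\theta,u}(x,z)$ solves (14). The Lipschitz conditions and the convexity of $g$ give

$$\begin{aligned}s^Td&\le\xi^TD\Psi_\theta(x)d+2\Lambda^2t\\&\le\frac{\xi^T(\Psi(x^*)-\Psi(y))+4\Lambda^2t}{4\Lambda^2}+2\Lambda^2t\\&\le\frac{f(x^*)-f(x)+t}{4\Lambda^2}+t+2\Lambda^2t\ \le\ \frac{f(x^*)-f(x)}{4\Lambda^2}+4\sigma.\end{aligned}$$

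At the iteration where this field is deleted, (5) implies $f(x^k)-f(x^*)\le24\Lambda^2\sigma=\varepsilon$. The method returns the best iterate. □

### 4.4 A Variant Without Line Search

If the fields are continuous and point into a compact convex set, their centerpoint can be made to vanish. Every subgradient then gives a cut, so no regularity of $f$ is needed.

**Theorem 4.8.** *Let $X\subset\mathbb R^n$ be nonempty, compact and convex, and let $f$ be $L$-Lipschitz on an open set containing $X$. Let $\Theta$ be a subset of the closed unit ball of $\mathbb R^p$, $p\ge1$. Let $d_\theta:X\to\mathbb R^n$, $\theta\in\Theta$, be a known family of continuous maps that is $\Lambda$-Lipschitz in $\theta$ and satisfies $x+d_\theta(x)\in X$. Suppose that, for some unknown $\theta^*\in\Theta$,*

$$s^Td_{\theta^*}(x)\le-\frac{f(x)-\min_Xf}{\Lambda}\qquad\text{for all }x\in X,\ s\in\partial f(x).$$

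*For $0<\varepsilon\le L\Lambda^2$, a deterministic method finds an $\varepsilon$-minimizer of $f$ over $X$ with at most $(n+1)p\ln(3L\Lambda^2/\varepsilon)+1$ calls.*

*Proof.* Put $\tau=\varepsilon/(L\Lambda^2)$ and start with a $\tau$-net of $\Theta$. Given the remaining parameters, let $C(x)$ be the set of centerpoints of the points $x+d_\theta(x)$. By (1) and Lemma 2.4, $C(x)$ is a nonempty compact convex subset of $X$, and $C$ has a closed graph. Kakutani's theorem gives a point $x^k\in C(x^k)$.

Call the oracle at $x^k$, and keep only the parameters with $(s^k)^Td_\theta(x^k)<0$. By Lemma 2.4, at most the fraction $n/(n+1)$ remains. All parameters are therefore deleted within the stated number of calls. When a parameter $\theta$ within distance $\tau$ of $\theta^*$ is deleted, we have

$$0\le(s^k)^Td_\theta(x^k)\le-\frac{f(x^k)-\min_Xf}{\Lambda}+L\Lambda\tau.$$

Hence the best point queried is an $\varepsilon$-minimizer. □

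## 5 A Lower Bound

Theorem 4.6 returns a stationary point, which need not be a minimizer. We show that this limitation is unavoidable for deterministic methods, already for $m=2$. As in [12], we first answer all calls and then choose a direction that is poorly aligned with them. Here the answers must be explained by only two convex functions.

**Theorem 5.1.** *Let $N\ge1$ be an integer with $N+1\le e^{n/36}/4$, and put $\vartheta=1/(2(N+1)\sqrt n)$. Consider a deterministic method that generates at most $N$ points, including its output. There are $2$-Lipschitz convex functions $f_+,f_-$ and valid oracle answers for $f=\min\{f_+,f_-\}$ such that:*

1. *$f(0)=0$ and $\{f\le1\}\subset B(0;4)$;*
2. *every local minimizer of $f$ is global;*
3. *every generated point $x$ satisfies $f(x)\ge\min f+\vartheta$.*

*In particular, accuracy $2^{-n}$ requires $e^{\Omega(n)}$ calls.*

*Proof.* Answer a call at $x\ne0$ with $(\|x\|,x/\|x\|)$, and a call at $0$ with $(0,e_1)$. This determines the generated points. Let $V$ consist of $\pm e_1$ and of $\pm x/\|x\|$ for all nonzero generated points $x$. Then $|V|\le2(N+1)$.

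Let $u$ be uniformly distributed on the unit sphere, and let $a$ be a fixed unit vector. The spherical cap bound [1, Lemma 2.2] gives $\Pr(|a^Tu|>1/3)\le2e^{-n/18}$. Our hypothesis implies $n\ge3$, so the density of $a^Tu$ is at most $\sqrt{n/(2\pi)}$. Hence $\Pr(|a^Tu|<\vartheta)\le\vartheta\sqrt n$. Since

$$4(N+1)^2e^{-n/18}+(N+1)\vartheta\sqrt n\le\tfrac34,$$

a union bound gives a unit vector $u$ with

$$|(a-b)^Tu|\le\tfrac13\|a-b\|,\qquad|a^Tu|\ge\vartheta\qquad\text{for all }a,b\in V. \tag{15}$$

Taking $b=-a$ shows that $|a^Tu|\le1/3$.

Split $V$ into $V_+$ and $V_-$ according to the sign of $\alpha=a^Tu$. Define

$$s_a=\begin{cases}a&\text{if }a\in V_-,\\(1+4\alpha^2)a-3\alpha u&\text{if }a\in V_+,\end{cases}\qquad h(x)=\max_{a\in V}s_a^Tx.$$

For $a\in V_+$ we have

$$\|s_a\|^2=1+11\alpha^2-8\alpha^4<4,\qquad s_a^Tu=\alpha(4\alpha^2-2)\le-\vartheta,\qquad s_a^Ta=1+\alpha^2>1.$$

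Thus $h$ is $2$-Lipschitz, $h(u)\le-\vartheta$, and $h>1$ on $V_+$.

Now let $b\in V_-$. If $a\in V_-\setminus\{b\}$, then $s_a^Tb<1$. If $a\in V_+$, put $\beta=(a-b)^Tu>\alpha$. By (15), $a^Tb\le1-9\beta^2/2$. Therefore

$$s_a^Tb\le1-\tfrac92\beta^2+4\alpha^2+3\alpha(\beta-\alpha)\le1-\tfrac12\beta^2<1.$$

It follows that $h(x)=b^Tx$ near every positive multiple of $b$.

Set

$$f_\pm(x)=\max\{h(\pm x),\ \|x\|-2,\ -\vartheta\}.$$

Both functions are convex and $2$-Lipschitz, and they attain the common minimum $-\vartheta$ at $u$ and $-u$, respectively. A local minimizer of $f$ is a local minimizer of an active piece, so it is global. This proves assertions 1 and 2.

Let $x=\tau a$ with $\tau>0$ and $a\in V$. If $a\in V_-$, then $f_+$ coincides with $y\mapsto a^Ty$ near $x$, whereas $f_-(x)\ge\tau h(-a)>\tau$. If $a\in V_+$, the same holds with the two pieces exchanged. In both cases $f(y)=a^Ty$ near $x$. Thus all answers at nonzero points are valid. Letting $\tau\downarrow0$ with $a=e_1$ gives $e_1\in\partial f(0)$, so the answer at $0$ is valid too.

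Every generated point has $f(x)=\|x\|\ge0$, which proves assertion 3. The last statement follows because $\vartheta\ge2e^{-n/36}/\sqrt n>2^{-n}$. □

In this example $\pm e_1\in\partial f(0)$, so the origin is stationary, although it is not a local minimizer. Theorem 4.6 is allowed to stop at such a point.

## 6 Conclusions

A subgradient of a nonconvex function gives a permanently valid cut when it is applied to direction fields. This yields deterministic oracle bounds, polynomial in the dimension and the number of digits, in two settings: stationary points of selections of a fixed number of convex functions, and global minimizers of functions that are convex in unknown, finitely parametrized coordinates. In the first setting, deterministic methods cannot reach minimizers at a comparable cost.

Two questions remain. We have not shown that the factor $2^m$ in Theorem 4.6 is necessary, in particular when $f$ is simply the minimum of its pieces. Also, Algorithm 3.1 handles exponentially many fields and follows exponentially long paths, so we report no numerical results. We do not know whether a deterministic method can achieve similar oracle bounds with polynomial arithmetic work.
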